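# Optimal Integer and Semidefinite Covers: A Sharp Asymptotic Bound on Their Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unit-cost set covering problems with $n$ variables and any number of constraints, Balas showed that the largest ratio of the integer optimum to the fractional optimum is about $n/4$. We determine how far this ratio falls when the linear program is replaced by level $t$ of the Lasserre hierarchy. For $t=o(\sqrt n)$ it is still $(1+o(1))n/4$. For $t\le n/2$ with $t/\sqrt n\to\infty$, it is $(1+o(1))\left(\frac n{4t}+\frac tn\right)^2$. The lower bounds come from explicit examples with exponentially many constraints.

---

Let $A$ be a 0-1 matrix with $n$ columns and no zero row. Write $|x|=\sum_i x_i$ and $x(S)=\sum_{i\in S}x_i$. The unit-cost covering problem for $A$ and its linear relaxation are

$$z_C(A)=\min\{|x| : Ax\ge \mathbf 1,\ x\in\{0,1\}^n\},\tag{C}$$

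$$z_F(A)=\min\{|x| : Ax\ge \mathbf 1,\ x\ge0\}.\tag{F}$$

Balas [1] proved that

$$\frac{z_C}{z_F}\le\frac1n\left\lfloor\frac{n+1}2\right\rfloor\left\lceil\frac{n+1}2\right\rceil ,\tag1$$

and that equality occurs for every $n$. A better bound in terms of $n$ therefore requires a stronger relaxation.

The strongest of the standard lift-and-project relaxations is the semidefinite hierarchy of Lasserre [10]. Its level $t$ is

$$z_t(A)=\inf\ \tilde E\,|x|,\tag{L}$$

where $\tilde E$ ranges over the linear functionals on real functions on $\{0,1\}^n$ that satisfy $\tilde E1=1$ and

$$\tilde E f^2\ge0\quad(\deg f\le t+1),\qquad \tilde E\,(ax-1)f^2\ge0\quad(\deg f\le t,\ a\text{ a row of }A).$$

Only the covering constraints are lifted; no bound on the objective is added to them. We have $z_F\le z_t\le z_{t+1}\le z_C$. Let $\rho_t(n)$ be the largest value of $z_C/z_t$ over matrices with $n$ columns.

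Chlamtáč, Friggstad and Georgiou [5] showed that a logarithmic ratio survives linearly many levels of the weaker Sherali–Adams hierarchy. For (L), the closest earlier work concerns an example of Bienstock and Zuckerberg [2], whose rows are all the vectors with exactly one zero. Kurpisz, Leppänen and Mastrolilli [8] showed that its ratio stays near 2 for an unbounded number of levels. Kurpisz [7] showed that $\Omega(\sqrt n)$ levels are needed to solve it exactly, and Kurpisz, Potechin and Wirth [9] showed that $O(\sqrt n\log n)$ suffice. We know of no earlier determination of the order of magnitude of $\rho_t(n)$.

In this paper we find its asymptotic value on both sides of $t=\sqrt n$. Put

$$B(n,t)=\Big(\frac n{4t}+\frac tn\Big)^2 .$$

We prove that

$$\rho_t(n)=(1+o(1))\,\frac n4\qquad\text{if } t/\sqrt n\to0,\tag2$$

$$\rho_t(n)=(1+o(1))\,B(n,t)\qquad\text{if } t/\sqrt n\to\infty\text{ and }t\le n/2 .\tag3$$

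In our examples $\tilde E$ is the expectation under a probability distribution on $\{0,1\}^n$. The lower bounds thus remain valid if $\tilde Ef^2\ge0$ is imposed for $f$ of every degree.

We use the following classical facts [3, 13].

- If $Q$ has degree at most $d$ and $|Q|\le1$ on $[-1,1]$, then on that interval $|Q'|\le d^2$ (Markov) and $|Q'(y)|\le d/\sqrt{1-y^2}$ (Bernstein). The latter gives $|Q(y)/y|\le2d$ when $Q(0)=0$.
- A polynomial of degree at most $2d+1$ that is nonnegative on $[a,b]$ equals $(u-a)\sigma_1+(b-u)\sigma_2$, where $\sigma_1,\sigma_2$ are sums of squares of polynomials of degree at most $d$ (Markov–Lukács).

For $1\le p\le n$, put $k=n-p+1$ and $l=p-1$. Let $A_p$ be the matrix whose rows are the incidence vectors of all $k$-subsets of $\{1,\dots,n\}$. Then $z_C(A_p)=p$. Our first theorem is Balas's domination argument, carried over to (L).

**Theorem 1.** *If $A$ has $n$ columns and $z_C(A)\ge p$, then $z_t(A)\ge z_t(A_p)$. Hence $\rho_t(n)=\max_p\,p/z_t(A_p)$.*

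**Proof.** No $p-1$ columns form a cover, so every $k$-set $S$ contains the support $S'$ of a row of $A$. On the cube,

$$(x(S)-1)f^2=(x(S')-1)f^2+\sum_{i\in S\setminus S'}(x_if)^2 .$$

Thus every functional feasible for $A$ is feasible for $A_p$. ∥

From now on $S$ is a fixed $k$-set and $s=x(S)$. Let $E_j$ denote the average over the *slice* $\{x:|x|=j\}$, and write $(u)_r=u(u-1)\cdots(u-r+1)$. A product of $r$ distinct variables has average $(j)_r/(n)_r$. So $E_jf$ is a polynomial in $j$ of degree at most $\deg f$.

Both lower bounds rest on the next lemma. It says that a polynomial of low degree, restricted to the higher slices, cannot concentrate where $s$ is small. Define

$$F(u)=\sqrt u\,\Big(\sqrt{n+1-u}-\sqrt{(p-u)_+}\Big)=\sqrt{u(n+1-u)}\,\Big(1-\sqrt{\big(1-\tfrac k{n+1-u}\big)_+}\Big).$$

The second form shows that $F$ is nondecreasing on $[0,(n+1)/2]$.

**Lemma 1.** *Let $h$ be an integer with $1\le h\le(n+1)/2$. Let $f$ have degree at most $d$, suppose that $\sum_{j\ge h}E_jf^2>0$, and put*

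$$\sigma=\sum_{j\ge h}E_j(sf^2)\Big/\sum_{j\ge h}E_jf^2 .$$

*Then $F(h)\le d+2\sqrt n+2\sqrt{n\sigma}$.*

**Proof.** Put $N_j=j(n+1-j)$. For $|x|<n$, let $Uf(x)$ be the average of $f(x+e_i)$ over the $i$ with $x_i=0$, where $e_i$ is the $i$th unit vector. We first show that

$$\sum_{j=1}^nN_j\,E_{j-1}(Uf-f)^2\le d(d+1)\sum_{j=0}^nE_jf^2 .\tag4$$

Let $\Lambda f(x)=\sum_{i:x_i=0}(f(x+e_i)-f(x))$. Counting the edges between consecutive slices from either end gives, for any $g$,

$$\sum_{j=1}^nN_jE_{j-1}\big[(Uf-f)(Ug-g)\big]=\sum_{j=0}^nE_j[g\,\mathcal Lf],$$

where

$$\mathcal Lf(x)=\sum_{i:x_i=1}\Lambda f(x-e_i)-(|x|+1)\Lambda f(x).$$

So $\mathcal L$ is self-adjoint for the inner product $\sum_jE_j(fg)$. On a monomial $x_T=\prod_{i\in T}x_i$,

$$\mathcal Lx_T=|T|(|T|+1)\,x_T-|T|\sum_{i\in T}x_{T\setminus i}.$$

Hence $\mathcal L$ preserves the polynomials of degree at most $d$, and its eigenvalues there are at most $d(d+1)$. This proves (4).

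Next let $\mathcal Cf=\sum_{a<b}(f-f^{ab})$, where $f^{ab}$ is $f$ with variables $a$ and $b$ exchanged. This operator does not raise degrees, and it is self-adjoint and positive semidefinite on each slice. Expanding the square gives

$$N_jE_{j-1}(Uf)^2=N_jE_jf^2-E_j(f\,\mathcal Cf).\tag5$$

Suppose for the moment that $\mathcal Cf=\gamma f$. Put $\alpha_j=(E_jf^2)^{1/2}$ and $\beta_j=\sqrt{(N_j-\gamma)_+}$. Whenever $\alpha_j>0$ we have $\gamma\le N_j$; this follows from (5), and is immediate for $j=0$. By (4), (5) and the triangle inequality,

$$\sum_{j=1}^n\big(\sqrt{N_j}\,\alpha_{j-1}-\beta_j\alpha_j\big)^2\le (d+\tfrac12)^2\sum_j\alpha_j^2 .$$

Apply Cauchy–Schwarz against the vector $(\alpha_{j-1})$, and use $2\alpha_j\alpha_{j-1}\le\alpha_j^2+\alpha_{j-1}^2$. This gives

$$\sum_{j=0}^n\Big(\sqrt{N_{j+1}}-\frac{\beta_j+\beta_{j+1}}2\Big)\alpha_j^2\le(d+\tfrac12)\sum_j\alpha_j^2 .$$

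Since $|N_{j+1}-N_j|\le n$, it follows that $\sum_j(\sqrt{N_j}-\beta_j-d-2\sqrt n)\alpha_j^2\le0$.

Now put $N_j^*=\max_{i\le j}N_i$ and $V_j(\gamma)=\sqrt{N_j^*}-\sqrt{N_j^*-\gamma}$. On the indices with $\alpha_j>0$, the number $V_j(\gamma)$ is at most $\sqrt{N_j}-\beta_j$ and is nonincreasing in $j$. Therefore

$$\sum_{j\ge h}\big(V_j(\gamma)-d-2\sqrt n\big)\alpha_j^2\le0 .$$

Indeed, the sum over all $j$ is nonpositive, and if some term with $j\ge h$ is positive, then all the omitted terms are nonnegative.

A general $f$ is a sum of eigenfunctions of $\mathcal C$ with distinct eigenvalues. These have degree at most $d$ and are orthogonal on each slice. Add their inequalities and use the convexity of $V_j$ to get

$$\sum_{j\ge h}V_j(\gamma_j)E_jf^2\le(d+2\sqrt n)\sum_{j\ge h}E_jf^2,\qquad\gamma_j=\frac{E_j(f\,\mathcal Cf)}{E_jf^2}.\tag6$$

Slices on which $f$ vanishes are omitted.

It remains to bound $V_j(\gamma_j)$ from below. Write $Uf=U'f+U''f$, separating the terms with $i\in S$ from the others. Cauchy–Schwarz within each part gives

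$$N_jE_{j-1}(U'f)^2\le E_j\big[s(k+1-s)f^2\big]\le nE_j(sf^2),$$

$$N_jE_{j-1}(U''f)^2\le E_j\big[(j-s)(p-j+s)f^2\big]\le E_j\big[(N_j-jk+ns)f^2\big].$$

With $\sigma_j=E_j(sf^2)/E_jf^2$, identity (5) now yields

$$\sqrt{N_j-\gamma_j}\le\sqrt{N_j-jk+n\sigma_j}+\sqrt{n\sigma_j}.$$

This stays true when $N_j$ is increased to $N_j^*$ on both sides. Hence, for $j\ge h$,

$$V_j(\gamma_j)\ge\sqrt{N_j^*}\,\Big(1-\sqrt{(1-jk/N_j^*)_+}\Big)-2\sqrt{n\sigma_j}\ \ge\ F(h)-2\sqrt{n\sigma_j},$$

because $N_j^*$ and $j/N_j^*$ are nondecreasing. Substitute this in (6) and use the concavity of the square root. ∥

To turn Lemma 1 into examples we need a polynomial peaked at a prescribed point. We use the Jackson-type kernel

$$K_m(v)=\Big(\frac{\sin(mv/2)}{m\sin(v/2)}\Big)^6 .$$

For $u,w\in[0,n]$, write $u=n\sin^2(\theta/2)$ and $w=n\sin^2(\varphi/2)$ with $\theta,\varphi\in[0,\pi]$. Set

$$g_{m,w}(u)=K_m(\theta-\varphi)+K_m(\theta+\varphi).$$

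This is an even trigonometric polynomial in $\theta$, and hence a polynomial in $u$, of degree at most $3(m-1)$. Since $|\sin\frac{\theta\pm\varphi}2|\ge|\sin\frac\theta2-\sin\frac\varphi2|$, we have

$$0\le g_{m,w}(u)\le2\min\Big\{1,\Big(\frac{\sqrt n}{m|\sqrt u-\sqrt w|}\Big)^6\Big\}.\tag7$$

Also $g_{m,w}(u)\ge(2/\pi)^6$ when $|\theta-\varphi|\le\pi/m$.

**Theorem 2.** *For $1\le t\le n/2$, we have $\rho_t(n)\ge(1-O(\sqrt n/t))\,B(n,t)$.*

**Proof.** Put $T=t+7\sqrt n$. The function $t^2B(n,t)$ increases with $t$. If $T\ge n/2$, then $B(n,t)\le(T/t)^2$ and the claim follows from $\rho_t(n)\ge1$. Otherwise put

$$p_0=\frac n4+\frac{T^2}n,\qquad h_0=\frac{4T^2n}{n^2+4T^2},\qquad p=\lfloor p_0\rfloor,\qquad h=\lceil h_0\rceil .$$

Direct calculation gives

$$\frac{p_0}{h_0}=B(n,T),\qquad \sqrt{h_0}\,\big(\sqrt{n-h_0}-\sqrt{p_0-h_0}\big)=T,\qquad \frac{2T^2}n\le h_0\le \frac n2 .$$

In particular $F(h)\ge F(h_0)\ge T$.

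Let $g=g_{m,h}$ with $m=\lceil\sqrt n\rceil$. Choose $j\in\{h,\dots,n\}$ with probability proportional to $g(j)^2$, and then choose $x$ uniformly on slice $j$.

If $\deg f\le t$, then $f\cdot g(|x|)$ has degree at most $t+3\sqrt n$. Unless this product vanishes on all slices $j\ge h$, Lemma 1 gives $\sigma\ge1$ for it. In either case $(s-1)f^2$ has nonnegative expectation. So the distribution is feasible for $A_p$ at level $t$.

By (7), $\sum_{j\ge h}(j-h)g(j)^2=O(h)$. For $h\le j\le h+\sqrt h$, the corresponding angles satisfy $|\theta-\varphi|\le2/\sqrt n\le\pi/m$, so $\sum_{j\ge h}g(j)^2=\Omega(\sqrt h)$. Thus $z_t(A_p)\le h+O(\sqrt h)$, and

$$\frac p{z_t(A_p)}\ge\big(1-O(\sqrt n/T)\big)B(n,T).$$

Since $B(n,T)\ge(t/T)^2B(n,t)$, the theorem follows. ∥

For small $t$ we start from the uniform distribution on slice 2, which is an optimal fractional cover in Balas's example when $n$ is even. We make it feasible for (L) by adding a light tail.

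**Theorem 3.** *For $t\ge1$, we have $\rho_t(n)\ge(1-O(t/\sqrt n))\,n/4$.*

**Proof.** We may assume that $L=n/t^2$ exceeds a large absolute constant. Take $k=\lceil n/2\rceil$, so that $p>n/2$. Put $h=\lceil L/1024\rceil$ and $g=g_{t,0}$, and define

$$\|f\|^2=\frac1L\sum_{j\ge h}g(j)^2E_jf^2 .$$

By (7), $\|1\|=O(1)$ and $\sum_j jg(j)^2=O(L^2)$. Also $g(0)$ and $g(2)$ are at least $(2/\pi)^6$.

Let $\deg f\le t$. Since $F(h)\ge\sqrt{hn}/4$, Lemma 1 applied to $f\cdot g(|x|)$ gives

$$\sum_{j\ge h}g(j)^2E_j\big[(s-1)f^2\big]\ge cL^2\|f\|^2\tag8$$

for an absolute constant $c>0$.

Consider any polynomial $Q$ of degree at most $8t$. By Markov's inequality, $|Q|$ is at least half its maximum over $[0,n]$ on some subinterval of length $L/256$. That subinterval contains at least $L/512$ integers $j\ge h$. Hence

$$\max_{[0,n]}|Q|\le\frac{1024}L\sum_{j\ge h}|Q(j)| .$$

Taking $Q(j)=g(j)^2E_jf^2$ gives $|f(0)|=O(\|f\|)$. The polynomial $E_j(f-f(0))^2$ vanishes at $j=0$, so we may also take $Q(j)=g(j)^2E_j(f-f(0))^2/j$. This gives

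$$E_2(f-f(0))^2=O\big(\|f-f(0)\|^2/h\big)=O\big(\|f\|^2/L\big).$$

On slice 2 we have $|s-1|\le1$ and $E_2(s-1)\ge0$. Expanding $f^2$ about $f(0)$, we obtain an absolute constant $C$ with

$$E_2\big[(s-1)f^2\big]\ge-CL^{-1/2}\|f\|^2.\tag9$$

Give slice 2 mass 1, give each slice $j\ge h$ mass $(C/c)L^{-5/2}g(j)^2$, and normalize. By (8) and (9), the resulting distribution is feasible for $A_p$ at level $t$. Its value is at most $2+O(L^{-1/2})$. ∥

Together with (1), this proves (2).

We now show that no matrix does asymptotically worse than the example of Theorem 2. The argument is modeled on quantum counting followed by repeated Grover search [4], although it uses no result on quantum algorithms.

Let $t\le n/2$, and fix a functional $\tilde E$ feasible for $A_p$ at level $t$. By averaging, we may assume it is invariant under permutations of the variables. For a polynomial $P(u)$, put $\nu(P)=\tilde EP(|x|)$. Then $\tilde Ef=\nu(P)$ whenever $E_jf=P(j)$ for $j=0,\dots,n$. Define

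$$X(u)=u(n-u),\qquad W_r(u)=(u)_r\,(n-u)_r=\prod_{i=0}^{r-1}\big(X(u)-X(i)\big).$$

These products are familiar from Blekherman's description of symmetric sums of squares (see [11]). The next lemma is a form of its easy direction.

**Lemma 2.** *If $2r<n$, $P\ge0$ on $[r,n-r]$, and $r+\frac12\deg P\le t$, then $\nu(W_rP)\ge0$.*

**Proof.** Let $e=\prod_{i=1}^r(x_{2i-1}-x_{2i})$. The slice averages of $(ex_n)^2$ and $(e(1-x_n))^2$ are positive constant multiples of $(u-r)W_r$ and $(n-r-u)W_r$. By Markov–Lukács, $W_rP$ is therefore the slice average of a sum of squares of polynomials of degree at most $t+1$. ∥

In the same way, if $P\ge0$ on $[0,n]$, then $P(|x|)$ is itself a sum of squares of polynomials of degree at most $1+\frac12\deg P$. We use this in the next lemma, which extracts the two consequences of the covering constraints that we need.

**Lemma 3.** *Let $P\ge0$ on $[0,n]$. Suppose that $\nu(W_RP)>0$ and $\nu((\lambda-u)W_RP)\ge0$.*

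*(a) If $R\le l$ and $2R+\frac12\deg P+1\le t$, then $\lambda\ge R+1$.*

*(b) If $R<\min\{k,l,\lambda,n-\lambda\}$ and $R+\frac12\deg P+1\le t$, then for $0\le r\le R$,*

$$\prod_{i=r}^{R-1}\Big(1+\frac{(n-2i)(X(i)-k\lambda)}{(n-i)(k-i)(\lambda-i)}\Big)\le(R+1)\lambda .\tag{10}$$

**Proof.** (a) Let $e=x_1\cdots x_R(1-x_{R+1})\cdots(1-x_{2R})$. Then $e=e^2$, and the slice average of $e$ is $W_R/(n)_{2R}$. The set $\{R+1,\dots,n\}$ contains a $k$-set. As in Theorem 1,

$$\tilde E\Big[\Big(\sum_{i>R}x_i-1\Big)e\,P(|x|)\Big]\ge0 .$$

Where $e\ne0$, the first factor equals $|x|-R-1$. So $\nu((u-R-1)W_RP)\ge0$, which gives (a).

(b) For $0\le r\le R+1$, define a polynomial of total degree at most $r$ by

$$H_r(s,u)=\sum_{i=0}^r(-1)^i\binom ri\frac{(n+1-r)_i}{(k)_i}\,(s)_i\,(u-i)_{r-i}.$$

It is $(u)_r$ times the Hahn polynomial $Q_r(s;-k-1,-l-1,u)$. For $r\le R$ put

$$a_r=\frac{(n+1-r)(k-r)}{(n+1-2r)(n-2r)},\qquad c_r=\frac{r(l+1-r)}{(n+2-2r)(n+1-2r)} .$$

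The orthogonality and recurrence relations of the Hahn polynomials [6, §9.5] state, with $u=|x|$, that $E_j(H_rH_{r'})=0$ for $r\ne r'$ and that

$$-sH_r=a_rH_{r+1}-\big[a_r(u-r)+c_r(n+1-u-r)\big]H_r+c_r(n+1-u-r)(u-r+1)H_{r-1}.$$

Both relations are rational in the first two Hahn parameters and have no pole at our values, so they apply here. The recurrence is a polynomial identity in $s$ and $u$. Orthogonality also holds on the slices $j<r$, since $H_r$ vanishes there.

Put $\pi_r=\prod_{i<r}a_i/c_{i+1}$. Computing $E_j(sH_{r-1}H_r)$ in two ways gives $E_jH_r^2=W_r(j)/\pi_r$ for $r\le R$. Consider the Christoffel–Darboux kernel

$$f=\sum_{r=0}^R\pi_r\,(n-u-r)_{R-r}\,H_r ,$$

which has degree at most $R$. The recurrence telescopes to

$$sf=\pi_Ra_R\big[(u-R)H_R-H_{R+1}\big].$$

Write $\omega_r=W_r\,[(n-u-r)_{R-r}]^2P$. By orthogonality, the constraint $\tilde E[(s-1)f^2P(|x|)]\ge0$ becomes

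$$\pi_Ra_R\,\nu\big((u-R)\omega_R\big)\ge\sum_{r=0}^R\pi_r\,\nu(\omega_r).\tag{11}$$

Each term on the right is nonnegative by Lemma 2.

We claim that for $r<R$,

$$\nu\big((\lambda-u)\omega_r\big)\ge0\qquad\text{and}\qquad(\lambda-r)\,\nu(\omega_r)\ge(n-\lambda-r)\,\nu(\omega_{r+1}).\tag{12}$$

The first inequality holds for $r=R$ by hypothesis, and we use downward induction. There is a polynomial $\chi$ with $\omega_r=(n-u-r)\chi$ and $\omega_{r+1}=(u-r)\chi$. Put $v_i=\nu((\lambda-u)^i\chi)$ for $i=1,2$. Lemma 2 gives $v_2\ge0$. The induction hypothesis reads $(\lambda-r)v_1-v_2\ge0$, so $v_1\ge0$. The two inequalities in (12) now read $(n-\lambda-r)v_1+v_2\ge0$ and $(n-2r)v_1\ge0$, and both hold.

From (11) and (12),

$$a_R(\lambda-R)\ge\prod_{i=r}^{R-1}\frac{c_{i+1}(n-\lambda-i)}{a_i(\lambda-i)}\ge\prod_{i=r}^{R-1}\frac{i(l-i)(n-\lambda-i)}{(n-i)(k-i)(\lambda-i)} .$$

The last product equals the left side of (10), factor by factor. Finally, $a_R\le R+1$. ∥

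To apply Lemma 3 we must pass from $W_0$ to $W_R$ while keeping the weight near one point. The next lemma supplies the multipliers, at asymptotically the degree needed for (3). It is a variant of the known results on incomplete polynomials [12], proved by the classical methods of Sturm and Sonine [13]. Below, $C_b$ denotes a constant depending only on $b$.

**Lemma 4.** *There are numbers $\delta_b$, tending to $0$ as $b\to\infty$, with the following property. For each integer $b\ge1$ and each $y_0\in(0,1]$, some polynomial $\Phi(y)=y^bG(y^2)$ of degree at most $(1+\delta_b)b/y_0$ satisfies, for $0\le y\le1$,*

$$1-C_b(y/y_0-1)^2\le\Phi(y)^2\le1,\qquad|G(y^2)|\le C_b\,y_0^{-b}.$$

**Proof.** Put $\omega=b^{2/3}$. Let $d$ be the least integer of the same parity as $b$ with

$$d\ge(1+1/\omega)\,e^{4/\omega}\,b/y_0 .$$

Then $d\le(1+\delta_b)b/y_0$ for suitable $\delta_b\to0$. Let $\Psi(y)=y^bP_d^{(b)}(\sqrt{1-y^2})$, where $P_d^{(b)}$ is the $b$th derivative of the Legendre polynomial. This derivative is even, so $\Psi$ is a polynomial of degree $d$ of the required form. By the associated Legendre equation, $Y(\xi)=\Psi(\operatorname{sech}\xi)$ satisfies

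$$Y''+QY=0,\qquad Q=d(d+1)\operatorname{sech}^2\xi-b^2 .$$

Choose $\xi_0\le0$ with $\operatorname{sech}\xi_0=y_0$. On $[\xi_0-4/\omega,\xi_0)$ we have $Q\ge\omega^2$. Therefore $Y'$ has a zero $\xi_1$ in this interval. Otherwise $\arctan(\omega Y/Y')$ would have derivative at least $\omega$ there, and would increase by more than $\pi$.

On $[\xi_1,0]$ the function $Q$ is positive and increasing, so $Y^2+Y'^2/Q$ is nonincreasing. It follows that $|\Psi|$ attains its maximum over $[0,1]$ at some $y^*\in(0,y_0)$. Put $\Phi(y)=\Psi(yy^*/y_0)/\Psi(y^*)$. Then $|\Phi|\le1$ on $[-1,1]$, $\Phi(y_0)=1$ and $\Phi'(y_0)=0$.

Dividing by $y$ a total of $b$ times gives $|G(y^2)|\le(2d)^b$. On $[0,\min\{1,2y_0\}]$ we have $|(\Phi^2)''|\le C_b/y_0^2$. This follows from two applications of Bernstein's inequality if $y_0\le1/4$, and of Markov's otherwise. Taylor's formula gives the lower bound on $\Phi^2$ in this range. For $y>2y_0$ that bound is trivial. ∥

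**Lemma 5.** *Let $D=\min\{w,n-w\}-r>0$. Suppose that $b=1$, or that $D$ is sufficiently large in terms of $b$. Then there is a polynomial $q$ with*

$$b+\deg q\le(1+\delta_b)\,\frac{b\,(n-2r)}{2\sqrt{X(w)-X(r)}}\tag{13}$$

*such that $M=q^2W_{r+b}/W_r$ satisfies, on $[r,n-r]$,*

$$1-\frac{4b(b-1)}D-C_b\frac{(u-w)^2}{D^2}\le M(u)\le1 .\tag{14}$$

**Proof.** Put $Y=X(u)-X(r)$ and $Y_0=X(w)-X(r)$. On the interval, $Y$ lies between $0$ and $Y_1=(n-2r)^2/4$. Also $Y_0\ge D(n-2r)/2$. With $y=\sqrt{Y/Y_1}$ and $y_0=\sqrt{Y_0/Y_1}$, we have

$$|y/y_0-1|\le|Y/Y_0-1|\le2|u-w|/D .$$

Take $G$ from Lemma 4, and let $q=Y_1^{-b/2}G(Y/Y_1)$. Then (13) holds, and

$$M=G(y^2)^2\prod_{i=0}^{b-1}\frac{Y-d_i}{Y_1},\qquad 0\le d_i=X(r+i)-X(r)\le\bar d=\frac{2(b-1)Y_0}D .$$

If $Y\ge\bar d$, then $0\le M\le\Phi(y)^2\le1$. If $Y<\bar d$, then $b>1$ and $|M|\le C_b(\bar d/Y_0)^b\le1$, because $D$ is large.

If $|u-w|\le D/4$, then $Y\ge Y_0/2\ge\bar d$. Hence $M\ge\Phi(y)^2-2b\bar d/Y_0$, and Lemma 4 gives the lower bound in (14). For the remaining $u$, that bound follows from $M\ge-1$ once $C_b\ge32$. ∥

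**Theorem 4.** *If $t\le n/2$ and $t/\sqrt n\to\infty$, then $\rho_t(n)\le(1+o(1))\,B(n,t)$.*

**Proof.** Fix $\varepsilon\in(0,1/10)$, and put $\tau=t^2/n$ and $t'=(1-5\varepsilon)t$. Implied constants depend only on $\varepsilon$, and $\tau$ is assumed large in terms of $\varepsilon$.

By Theorem 1, restricting to $p\le(1-\varepsilon)n$ changes the largest ratio by a factor of $1+O(\varepsilon)$ at most, with an absolute implied constant. Also $B(n,t')\le(1-5\varepsilon)^{-2}B(n,t)$. So it suffices to derive a contradiction from

$$p\le(1-\varepsilon)n,\qquad z:=\nu(u)\le(1-3\varepsilon)\,p/B(n,t').$$

Note that $z\ge1$ and $k\ge\varepsilon n$.

We first localize $\nu$. By Lemma 2 with $r=0$, on polynomials of degree at most $2t$ the functional $\nu$ agrees with expectation over some random variable $J\in[0,n]$. Write $J=n\sin^2(\theta/2)$, where $\theta$ has a uniformly random sign. Let $v$ be independent, with density proportional to $K_m$ on $[-\pi,\pi]$, where $m=\lfloor\varepsilon t\rfloor$. Put $J'=n\sin^2((\theta+v)/2)$.

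Conditioning on $J'=w$ reweights the law of $J$ by a multiple of $g_{m,w}$. The difference $\Delta=\sqrt J-\sqrt{J'}$ satisfies $|\Delta|\le\sqrt n\,|v|/2$. Since $\mathbb Ev^4=O(m^{-4})$, we have $\mathbb E\Delta^4=O(\tau^{-2})$, and hence $\mathbb EJ'\le(1+o(1))z$.

The event $J'\le(1+\varepsilon)z$ therefore has probability at least $\varepsilon/2$. So for some $w\le(1+\varepsilon)z$ we have $\mathbb E(\Delta^4\mid J'=w)=O(\tau^{-2})$. Moreover $(J-J')^2\le8J'\Delta^2+2\Delta^4$. A multiple $P_0$ of $g_{m,w}$ thus satisfies

$$\nu(P_0)=1,\qquad V:=\nu\big((u-w)^2P_0\big)=O(w/\tau+\tau^{-2}),\qquad\deg P_0\le3\varepsilon t .\tag{15}$$

Since $B(n,t')\ge\max\{1,n/(16\tau)\}$, we also have

$$w\le(1-2\varepsilon)\,p/B(n,t')\le\min\{(1-2\varepsilon)p,\ 16\tau p/n\}.\tag{16}$$

For a pair $(r,P)$ with $P\ge0$ on $[0,n]$, call $r+\frac12\deg P$ its *cost*, $\nu(W_rP)$ its *mass*, and $\nu((u-w)^2W_rP)$ its *spread*. Start from $(0,P_0)$ and repeatedly replace $(r,P)$ by $(r+b,Pq^2)$, with $q$ from Lemma 5. Each step raises the cost by at most the right side of (13).

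As long as the new cost is at most $t-1$, Lemma 2 and (14) show that the spread does not increase and that

$$\text{new mass}\ \ge\ \Big(1-\frac{4b(b-1)}D\Big)\cdot\text{old mass}-\frac{C_bV}{D^2}.\tag{17}$$

Suppose we reach a pair $(R,P)$ of mass $\mu>0$ and cost at most $t-1$. Lemma 2 permits Cauchy–Schwarz, which gives

$$\nu\big((\lambda-u)W_RP\big)\ge0\qquad\text{for }\lambda=w+\sqrt{V/\mu}.\tag{18}$$

Let $\kappa\in(0,1)$ be a sufficiently small constant depending on $\varepsilon$. There are two cases.

*Case 1: $w\le\kappa\tau$.* Take $b=1$ and $R=\lfloor w+\varepsilon/2\rfloor$. By (16), $R\le p-1=l$. Read backwards, the values of $D$ in the $R$ steps are at least $\frac12,\frac32,\dots$.

Each step costs $O(\sqrt{n/D})$, so the final cost is at most $\frac32\varepsilon t+O(\sqrt{nR})\le t/2$. Also $R\le t/4$. By (15), $V=O(\kappa+\tau^{-2})$. Since $\sum D^{-2}=O(1)$, inequality (17) gives $\mu\ge1/2$. Then (18) holds with $\lambda<w+\varepsilon/2<R+1$. This contradicts Lemma 3(a).

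*Case 2: $w>\kappa\tau$.* Now $w\to\infty$ and $V=O(1)$. By (16), $l\ge\kappa n/17$ and $w\le(1-\varepsilon)l/B(n,t')$. Put $\delta=\varepsilon^2\kappa/100$. Then

$$X(w)-kw=w(l-w)\ge4\delta wn,\qquad X(k)-kw=k(l-w)\ge4\delta wn .$$

Fix $b$ with $\delta_b\le\varepsilon$. Let $r^*<n/2$ solve $X(r^*)=kw+\delta wn$, and let $R$ be the least multiple of $b$ with $R\ge r^*$. Since $|X'|\le n$ on $[0,n]$,

$$\delta w\le R\le\min\{w,n-w,k,l\}-2\delta w,\qquad X(R)\le kw+2\delta wn .\tag{19}$$

In particular, every step has $D\ge2\delta w$, so Lemma 5 applies.

We check the cost. The function $(n-2r)/(2\sqrt{X(w)-X(r)})$ is nondecreasing in $r$, and it is the derivative of $-\sqrt{X(w)-X(r)}$. The steps therefore cost at most $1+\varepsilon$ times

$$\sqrt{X(w)}-\sqrt{X(w)-X(R)}\le\sqrt{w(n-w)}-\sqrt{w(l-w)}+\sqrt{2\delta wn}.\tag{20}$$

The last term is at most $\varepsilon t$, since $w\le16\tau$. Put $y=\sqrt{n/w-1}$. From $l/w\ge B(n,t')$ we get

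$$\sqrt{l/w-1}\ \ge\ \frac n{4t'}-\frac{t'}n\ \ge\ y-\frac{t'}n(1+y^2)\ =\ y-\frac{t'}w .$$

Multiplying by $w$ shows that the first two terms on the right of (20) total at most $t'$. The final cost is thus at most

$$\tfrac32\varepsilon t+(1+\varepsilon)(1-4\varepsilon)t\le t-1 .$$

There are at most $w$ steps, each with $D\ge2\delta w$. So the product of the factors $1-4b(b-1)/D$ in (17) is bounded below by a positive constant, while the subtracted terms total $O(1/w)$. Hence $\mu=\Omega(1)$, and (18) holds with $\lambda=w+O(1)$. By (19), Lemma 3(b) applies.

Take $r=R-\lfloor\delta w/2\rfloor$. For $r\le i<R$ we have $X(i)-k\lambda\ge\delta wn/3$ and $n-2i\ge k-i$. Every factor in (10) is therefore at least $1+\delta/4$, and

$$(1+\delta/4)^{\lfloor\delta w/2\rfloor}\le(R+1)\lambda=O(w^2).$$

This is false for large $w$. ∥

Theorems 2 and 4 prove (3). Since $\rho_t(n)$ is nonincreasing in $t$, they combine with (1) and Theorem 3 to give

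$$\rho_t(n)=\Theta\big(\min\{n,\ n^2/t^2\}\big)\qquad(1\le t\le n/2).$$

When $t$ is a constant multiple of $\sqrt n$, we have determined this order of magnitude but not the leading constant.

We end with some comparisons. The extremal matrix for (1) has about $n/2$ ones in each row, whereas the matrix of Theorem 2 has about $3n/4-t^2/n$. For fixed $r>1$, inverting (3) shows that the least level guaranteeing a ratio of at most $r$ is

$$(1+o(1))\,\frac{\sqrt r-\sqrt{r-1}}2\;n .$$

A guarantee of 2 thus takes about $0.207n$ levels, and a guarantee of $1+o(1)$ takes $(1/2-o(1))n$.

In the Sherali–Adams hierarchy, the multipliers $f^2$ are replaced by indicators of assignments to at most $t$ variables. For $k>t$, independent variables with mean $1/(k-t)$ are then feasible for $A_p$, so the ratio is at least $p(k-t)/n$. At $t=n/4$, the worst Sherali–Adams ratio is therefore still at least $(9/64-o(1))n$, while the worst Lasserre ratio tends to $25/16$.
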